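# The Critical Field of View for Memoryless Solutions to the Fermat–Weber Location Problem with a Unicycle Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how wide a body-fixed camera must be for a unicycle to reach the Fermat–Weber point of $n\ge3$ stationary beacons under memoryless, time-invariant feedback. Existing bearing-only laws for this problem measure every beacon at all times. Let $m_n=\lceil n/2\rceil$, increased by one when $n\equiv2\pmod4$. We first show that any field of view wider than $2\pi(1-1/m_n)$ suffices. For any positive weights, a smooth bearing-only law gives exponential convergence along every trajectory that keeps a prescribed clearance from the beacons. Next, we show that with any field of view narrower than this angle, no memoryless law works for all beacon positions, even if it is discontinuous and measures ranges. This holds for equal weights when $n$ is even and for suitable weights when $n$ is odd. Finally, for equal weights and a field of view below $2\pi(1-2/n)$, we show that a law that holds the agent within $\eta$ of the Fermat–Weber point must, in the worst case, turn through an angle of order $1/\eta$ to approach it.

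## 1. Introduction

The Fermat–Weber Location Problem (FWLP) asks for the point whose weighted total distance to a set of beacons is least. Away from the beacons, this point is characterized by the vanishing of the weighted sum of the bearing vectors (Plastria, 2011). An agent with a camera can therefore recognize it without measuring any distance.

Trinh et al. (2015) used this fact to guide a single integrator to the Fermat–Weber point, and Le-Phan et al. (2025) treated double integrators and moving beacons. Cheah et al. (2026) solved the problem for a unicycle, with and without input saturation. Their laws for stationary beacons are *memoryless*: the inputs are functions of the present measurements alone.

All of these laws assume that every bearing is always available. The beacons surround the Fermat–Weber point, however, and a camera fixed to a unicycle has a blind sector that turns with the wheels. Field-of-view constraints have been studied for shortest paths that keep a landmark in sight (Bhattacharya et al., 2007) and for bearing-only homing (Karimian and Tron, 2020). Those works prevent the landmarks from leaving the image. At the centre of a regular $n$-gon, this is possible only if the blind sector is narrower than $2\pi/n$. To our knowledge, the FWLP has not been studied when some beacon is out of sight at every heading.

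In this work, we find how far the sensing assumption of Cheah et al. (2026, Assumption 1) can be weakened. Define

$$
m_n=\begin{cases} n/2+1,& n\equiv 2 \pmod 4,\\ \lceil n/2\rceil,&\text{otherwise,}\end{cases}
\qquad \beta_n=\frac{2\pi}{m_n}. \tag{1}
$$

Our contributions are the following.

(*i*) For any blind angle $\beta<\beta_n$ and any positive weights, we construct a smooth, memoryless, bearing-only law with arbitrarily small inputs. Every trajectory that keeps a prescribed clearance from the beacons converges exponentially to the Fermat–Weber point (Theorem 1). For large $n$, the tolerated blind angle is about twice $2\pi/n$.

(*ii*) For any $\beta>\beta_n$, we prove that no memoryless law works for all beacon positions, with equal weights if $n$ is even and suitable weights if $n$ is odd (Theorem 2). The law may be discontinuous and may know the pose of the agent and the positions of the visible beacons.

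(*iii*) For equal weights and $\beta>4\pi/n$, we show that settling for accuracy $\eta$ costs a total turning angle of order $1/\eta$ when the beacons form a regular polygon (Theorem 3).

Two ideas are borrowed. Turning at a constant rate while modulating the linear speed comes from source seeking (Zhang et al., 2007). The lower bound pastes together partial views of different configurations, as in the number-on-the-forehead model of Chandra et al. (1983).

*Notations:* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $g(\varphi)=[\cos\varphi,\sin\varphi]^\top$. The Euclidean norm is $\|\cdot\|$, and $\operatorname{adj}A$ is the adjugate of $A$. Opposite vectors count as parallel. Smooth means $C^\infty$.

## 2. Preliminaries

### 2.1 Unicycle Model

The agent has position $p\in\mathbb R^2$ and heading $\vartheta\in\mathbb T$. With $h=g(\vartheta)$, it obeys

$$
\dot p=\nu h,\qquad \dot\vartheta=\omega, \tag{2}
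$$

where the linear speed $\nu$ and the angular rate $\omega$ are the inputs.

### 2.2 Fermat–Weber Location Problem

Fix weights $\gamma_1,\dots,\gamma_n>0$. A *configuration* is a tuple $P=(p_1,\dots,p_n)$ of beacon positions, and its cost is $f(p)=\sum_i\gamma_i\|p-p_i\|$. Let $\alpha_i\in\mathbb T$ be the direction of $p_i-p$, and put

$$
g_i=g(\alpha_i),\qquad F=\sum_{i=1}^n\gamma_ig_i=-\nabla f(p).
$$

We call $\alpha\in\mathbb T^n$ a *pattern*, and say it is *balanced* if $F(\alpha)=0$. Its *gaps* are the angles between cyclically consecutive bearings. The next lemma collects standard facts.

**Lemma 1 (Plastria, 2011; Le-Phan et al., 2025).** *If the beacons are not collinear, $f$ is convex and has a unique minimizer $p^*$. A point other than the beacons equals $p^*$ if and only if $F=0$ there. At such a point, the Hessian of $f$ is positive definite.*

By the implicit function theorem, a minimizer that is not a beacon depends continuously on $P$.

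### 2.3 Camera Model

The blind sector is a closed arc $B\subset\mathbb T$ of length $\beta\in(0,2\pi)$, so the field of view is $2\pi-\beta$. The camera may be mounted in any direction. Beacon $i$ is *hidden* if $\alpha_i-\vartheta\in B$, and *visible* otherwise. It is *strictly hidden* if $\alpha_i-\vartheta$ lies in the interior of $B$.

**Definition 1.** *A memoryless law is a locally bounded map $(\nu,\omega)=u(p,\vartheta,P)$, defined for $p\ne p_1,\dots,p_n$, such that $u(p,\vartheta,P)=u(p,\vartheta,P')$ whenever $P$ and $P'$ differ only in beacons that are hidden in both. It is bearing-only if it is a function of the angles $\alpha_i-\vartheta$ alone.*

A law may jump, for instance when a beacon leaves the image, so we use Krasovskii solutions. Let $U(p,\vartheta,P)$ be the intersection, over all neighbourhoods of $(p,\vartheta,P)$, of the closed convex hulls of the values of $u$. A *solution* is an absolutely continuous curve satisfying (2) with $(\nu,\omega)\in U$ almost everywhere. For continuous $u$, these are the classical solutions. Definition 1 gives

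$$
U(p,\vartheta,P)=U(p,\vartheta,P') \tag{3}
$$

whenever $P$ and $P'$ differ only in beacons that are strictly hidden in both.

The map $U$ is upper semicontinuous with nonempty, compact, convex values. We use two facts about differential inclusions with such right-hand sides (Filippov, 1988, §7). Solutions exist and continue for as long as they stay in a compact subset of the domain. Locally uniform limits of solutions in such a subset are solutions.

## 3. Bearing-Only Solution to the FWLP: Wide Field of View

### 3.1 Problem Formulation

Fix a clearance $\delta>0$, such as the radius of the robot.

*Assumption 1. The beacons are stationary and not collinear, and $\|p^*-p_i\|>\delta$ for all $i$.*

*Assumption 2. The solution is defined for all $t\ge0$ and satisfies $\|p(t)-p_i\|\ge\delta$ for all $i$.*

A configuration satisfying Assumption 1 is called *admissible*. Admissible configurations form an open set. A solution satisfying Assumption 2 is called *safe*. This is a quantitative form of the no-collision assumption of Cheah et al. (2026).

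**Problem 1.** *Given the weights, $B$ and $\delta$, find a memoryless law such that, for every admissible configuration, a safe solution exists and every safe solution satisfies $p(t)\to p^*$.*

Throughout this section, $\beta<\beta_n$. In particular, $\beta<\pi$.

### 3.2 Proposed Control Law

A *profile* is a smooth function $N:\mathbb T^n\times\mathbb T\to\mathbb R$ such that $N(\alpha,\vartheta)=N(\alpha',\vartheta)$ whenever $\alpha$ and $\alpha'$ differ only in beacons that are hidden in both. Its *drift* is

$$
X(\alpha)=\int_0^{2\pi}N(\alpha,\vartheta)\,g(\vartheta)\,d\vartheta .
$$

We propose the law

$$
\nu=\kappa\,\delta\,\omega_0\,N(\alpha,\vartheta),\qquad \omega=\omega_0, \tag{4}
$$

where $\kappa$ and $\omega_0$ are positive gains. The profile is chosen so that, for some $c,C>0$ and all $(\alpha,\vartheta)$,

$$
|N|\le C\|F\|,\qquad F^\top X\ge c\|F\|^2. \tag{5}
$$

The first inequality stops the agent at $p^*$, and the second makes each revolution lower the cost.

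The agent cannot compute $F$ when a beacon is hidden. If only beacon $k$ is hidden, it can still compute

$$
F_k=\sum_{i\ne k}\gamma_ig_i,\qquad 
\tau_k=\|F_k\|^2-\gamma_k^2=\|F\|^2-2\gamma_kg_k^\top F, \tag{6}
$$

and $\tau_k$ vanishes at $p^*$. The profile is built from these scalar tests.

### 3.3 Construction of the Profile

A pattern is *exposed* if some heading hides no beacon, that is, if some gap exceeds $\beta$. Beacon $k$ is *testable* if at some heading all the other beacons are visible.

In the proofs of Lemmas 2 and 3, we number the beacons in cyclic order and lift their directions to a nondecreasing real sequence with $\alpha_{i+n}=\alpha_i+2\pi$. In an unexposed pattern, beacon $k$ is testable exactly when

$$
s_k:=\alpha_{k+1}-\alpha_{k-1}>\beta .
$$

The following lemma is the source of the value (1).

**Lemma 2.** *Let $\alpha$ be unexposed.*

*(a) There are two testable beacons with nonparallel bearings.*

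*(b) If $F(\alpha)\ne0$, there is a heading $\vartheta_0$ that hides exactly one beacon $k$ and satisfies $F_k+\gamma_kg(\varphi)\ne0$ for all $\varphi\in\vartheta_0+B$.*

*Proof.* For testable $k$, let $J_k=[\alpha_{k+1}-\beta,\ \alpha_{k-1}+\beta]$. We first show that if (a) or (b) fails, there is $x\in\mathbb R$ such that

$$
(x+2\pi\mathbb Z)\cap(\alpha_k+J_k)\ne\emptyset\quad\text{for every testable }k. \tag{7}
$$

If (a) fails, the numbers $2\alpha_k$ with $k$ testable are congruent modulo $2\pi$. Also $\alpha_k\in J_k$, because no gap exceeds $\beta$. This gives (7).

Suppose that (b) fails, and let $k$ be testable. Every closed interval of length $\beta$ inside $(\alpha_{k-1},\alpha_{k+1})$ is the blind sector of a heading that hides only $k$. Since $s_k\le2\beta<2\pi$, we have $-F_k/\gamma_k=g(\hat\alpha_k)$ for a single $\hat\alpha_k$ that lies in all these intervals. Hence $\hat\alpha_k\in J_k$. The nonzero vector $F=\gamma_k(g(\alpha_k)-g(\hat\alpha_k))$ is perpendicular to $g((\alpha_k+\hat\alpha_k)/2)$. Thus $F$ determines $\alpha_k+\hat\alpha_k$ modulo $2\pi$, which again gives (7).

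It remains to refute (7). Put $\mu_k=\alpha_k+\alpha_{k+1}$, so that $\mu_k-\mu_{k-1}=s_k$ and $\mu_{k+n}=\mu_k+4\pi$. For testable $k$,

$$
\alpha_k+J_k=[\mu_k-\beta,\ \mu_{k-1}+\beta]\subset(\mu_{k-1},\mu_k).
$$

These intervals are disjoint, and one period of length $4\pi$ contains two points of $x+2\pi\mathbb Z$. So at most two beacons are testable.

If at most one is testable, list the gaps starting from that beacon, or from any beacon if there is none. Group them in consecutive pairs. Each pair, and the leftover gap when $n$ is odd, has length at most $\beta$. This gives $2\pi\le\lceil n/2\rceil\beta$, contrary to $\beta<\beta_n$.

If exactly two are testable, denote them by $j$ and $j+\ell$, where $1\le\ell\le n/2$. Their intervals contain consecutive points of $x+2\pi\mathbb Z$. Therefore

$$
2\pi\le(\mu_{j+\ell-1}+\beta)-(\mu_j-\beta)=2\beta+\sum_{i=j+1}^{j+\ell-1}s_i\le(\ell+1)\beta .
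$$

By (1), this contradicts $\beta<\beta_n$ unless $4\mid n$ and $\ell=n/2$. In that case $\ell$ is even, so the $n/2$ beacons $j+1,j+3,\dots,j+n-1$ are not testable. Their values $s_i$ sum to $2\pi$. Hence $2\pi\le n\beta/2$, which is also a contradiction. ∎

If $\tau_k>0$, then $F_k$ is a descent direction wherever beacon $k$ may be, since

$$
F^\top F_k\ge\|F_k\|\,(\|F_k\|-\gamma_k)>0. \tag{8}
$$

The difficult patterns form the set

$$
R=\{\alpha:\ \alpha\text{ is unexposed and }\tau_k\le0\text{ for every testable }k\}.
$$

It is compact, because being exposed and being testable are open conditions. The next lemma finds a descent direction on $R$ that does not depend on the hidden bearing.

**Lemma 3.** *Let $\alpha\in R$ and let $k$ be testable. There is $\xi\in\mathbb R^2$ such that $\xi^\top F(\alpha')>0$ for every unbalanced $\alpha'\in R$ that agrees with $\alpha$ except possibly in beacon $k$.*

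*Proof.* Since $\alpha'$ is unexposed, $\alpha'_k\in(\alpha_{k-1},\alpha_{k+1})$. The cyclic order is thus unchanged, and $k$ is testable in $\alpha'$. By (6), every beacon $j$ that is testable in $\alpha'$ satisfies

$$
g(\alpha_j')^\top F(\alpha')\ge\frac{\|F(\alpha')\|^2}{2\gamma_j}>0. \tag{9}
$$

If some $j\notin\{k-1,k,k+1\}$ is testable in $\alpha$, it is testable in every $\alpha'$, and we take $\xi=g_j$.

Otherwise, Lemma 2(a) shows that $k-1$ or $k+1$ is testable in each $\alpha'$. Put

$$
\varphi=\max\{\alpha_{k+2}-\beta,\ \alpha_{k-1}\},\qquad \xi=g(\varphi).
$$

If $\alpha_k'<\alpha_{k+2}-\beta$, then $k+1$ is testable and $\varphi\in[\alpha_k',\alpha_{k+1}]$. If not, then $k-1$ is testable and $\varphi\in[\alpha_{k-1},\alpha_k']$. In both cases $\xi$ lies between two testable bearings that are at most $\beta<\pi$ apart. It is a nonzero, nonnegative combination of them, so the claim follows from (9). ∎

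**Lemma 4.** *There is a profile that satisfies (5) and depends only on the angles $\alpha_i-\vartheta$.*

*Proof.* Let $\chi\ge0$ be a smooth function on $\mathbb T$ whose zero set is $B$. For $k=0,1,\dots,n$, define

$$
\chi_k=\prod_{1\le i\le n,\ i\ne k}\chi(\alpha_i-\vartheta),\qquad A_k=\int_0^{2\pi}\chi_k\,hh^\top d\vartheta,\qquad w_k=\det A_k\ge0 .
$$

Then $w_0>0$ exactly on exposed patterns. For $k\ge1$, $w_k>0$ exactly when $k$ is testable. Let $Y(\alpha)\in\mathbb R^2$ be smooth and, if $k\ge1$, independent of $\alpha_k$. Then

$$
\chi_k\,h^\top(\operatorname{adj}A_k)\,Y\quad\text{is a profile with drift } w_kY. \tag{10}
$$

We combine three profiles.

*Step 1: nearly balanced patterns.* Use (10) to form a profile $N_1$ with drift

$$
X_1=w_0F+\sum_{k=1}^nw_k\tau_kF_k .
$$

By (6), $|N_1|\le C\|F\|$ and, uniformly in $\alpha$,

$$
F^\top X_1=F^\top\Big(w_0I_2+2\sum_{k=1}^nw_k\gamma_k^2g_kg_k^\top\Big)F+O(\|F\|^3).
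$$

The matrix in parentheses is positive definite at every pattern, either because $w_0>0$ or by Lemma 2(a). By compactness, there are $c_1,\rho_1>0$ such that

$$
F^\top X_1\ge c_1\|F\|^2\quad\text{when }\|F\|\le\rho_1 . \tag{11}
$$

*Step 2: the compact set $K=R\cap\{\|F\|\ge\rho_1\}$.* Fix $\alpha^0\in K$. Take $k$ and $\vartheta_0$ from Lemma 2(b), and $\xi$ from Lemma 3. Write $\alpha_{-k}$ for the bearings other than $\alpha_k$. By continuity, there are neighbourhoods $V$ of $\alpha^0_{-k}$, $\Theta$ of $\vartheta_0$ and $B'$ of $B$ such that, for $(\alpha_{-k},\vartheta)\in V\times\Theta$:

- all beacons other than $k$ are visible;
- $\|F\|$ is bounded below by a positive constant when $\alpha_k-\vartheta\in B'$.

A pattern in $R$ with $\alpha_{-k}\in V$ is unexposed. It therefore hides $k$ at every heading in $\Theta$, and so it is unbalanced. Lemma 3 now gives $\xi^\top F>0$ on $R\cap\{\alpha_{-k}=\alpha_{-k}^0\}$. Since $R$ is compact, we may shrink $V$ so that $\xi^\top F>0$ on $R\cap\{\alpha_{-k}\in V\}$.

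Choose three smooth functions. Let $b\ge0$ be supported in $V$, with $b(\alpha^0_{-k})>0$. Let $\zeta$ be supported in $B'$ and equal to one on $B$. Let $\psi$ be supported in $\Theta$, with $\int\psi\,h\,d\vartheta=\xi$; such a $\psi$ exists because cosine and sine are linearly independent on $\Theta$. The product

$$
b(\alpha_{-k})\,\zeta(\alpha_k-\vartheta)\,\psi(\vartheta)
$$

vanishes if a beacon other than $k$ is hidden, and does not vary with $\alpha_k$ while $k$ is hidden. Hence it is a profile. It vanishes when $\|F\|$ is small, and its drift on $R$ is $b\,\xi$.

Finitely many of the sets $\{b>0\}$ cover $K$. Let $N_2$ be the sum of the corresponding profiles, with drift $X_2$. Then $F^\top X_2$ is nonnegative on $R$ and positive on $K$. Moreover, $N_2=0$ when $\|F\|\le\rho_2$, for some $\rho_2\in(0,\rho_1]$.

*Step 3: patterns outside $R$.* Let $\sigma$ be smooth, zero on $(-\infty,0]$ and positive on $(0,\infty)$. Use (10) to form a profile $N_3$ with drift

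$$
X_3=w_0F+\sum_{k=1}^nw_k\,\sigma(\tau_k)\,F_k .
$$

Then $|N_3|\le C\|F\|$. By (8), $F^\top X_3$ is nonnegative everywhere and positive at every unbalanced pattern outside $R$.

*Step 4: combination.* Choose $\Lambda_2>0$ so large that $q=F^\top(X_1+\Lambda_2X_2)$ is positive on $K$. By (11), $q$ is then positive at every unbalanced pattern of $R$. The compact set $\{\|F\|\ge\rho_2,\ q\le0\}$ is therefore disjoint from $R$, and $F^\top X_3$ is bounded below on it by a positive constant. For large $\Lambda_3>0$, it follows that

$$
q+\Lambda_3F^\top X_3>0\quad\text{on the compact set }\{\|F\|\ge\rho_2\}.
$$

On $\{\|F\|\le\rho_2\}$, the same expression is at least $c_1\|F\|^2$ by (11). Thus $N=N_1+\Lambda_2N_2+\Lambda_3N_3$ satisfies (5).

Finally, adding a common angle to $\vartheta$ and all the $\alpha_i$ preserves the hidden set, $\|F\|$ and $h^\top F$. The average of $N$ over these rotations is therefore a profile that satisfies (5) and depends only on the $\alpha_i-\vartheta$. ∎

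### 3.4 Stability Analysis

The following theorem shows that the law (4) brings the agent to the Fermat–Weber point.

**Theorem 1.** *Let $\beta<\beta_n$, let the positive weights be arbitrary, and take $N$ from Lemma 4. There is $\kappa^*>0$, independent of the configuration, such that for $0<\kappa\le\kappa^*$ and any $\omega_0>0$, the smooth bearing-only law (4) solves Problem 1. Along every safe solution, $p(t)$ converges to $p^*$ exponentially. A solution is safe whenever the set $\{f\le f(p(0))\}$ is at distance at least $2\delta$ from every beacon.*

*Proof.* Use $\vartheta$ as the independent variable, so that $p'=\kappa\delta Nh$. Let $\kappa\le1$, and let $C$ denote constants that depend only on $N$ and the weights.

Consider one revolution during which the clearance is kept, and let $\alpha^0$ and $F^0$ be the initial values. By (5),

$$
|\alpha_i'|\le\|p'\|/\delta\le C\kappa\|F\|.
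$$

Since $F$ is Lipschitz in $\alpha$, Grönwall's inequality gives $\|F\|\le C\|F^0\|$ during the revolution. Hence $\|\alpha-\alpha^0\|\le C\kappa\|F^0\|$, and

$$
\big|N(\alpha,\vartheta)\,h^\top F-N(\alpha^0,\vartheta)\,h^\top F^0\big|\le C\kappa\|F^0\|^2 .
$$

We have $f'=-\kappa\delta N\,h^\top F$. Integrating over the revolution and using (5), we obtain for small $\kappa^*$

$$
\Delta f\le-\kappa\delta\big(F^{0\top}X(\alpha^0)-C\kappa\|F^0\|^2\big)\le-\tfrac12c\kappa\delta\|F^0\|^2 . \tag{12}
$$

Take a safe solution, and let $E_l$ be the value of $f-f(p^*)$ after $l$ revolutions. By (12), the positions at these times lie in the compact set $\{f\le f(p(0))\}$. On this set, Lemma 1 gives $f-f(p^*)\ge\lambda\|p-p^*\|^2$ for some $\lambda>0$. Convexity gives $f-f(p^*)\le\|F\|\,\|p-p^*\|$. Together these yield $\|F\|^2\ge\lambda(f-f(p^*))$, and so

$$
E_{l+1}\le\big(1-\tfrac12c\kappa\delta\lambda\big)E_l .
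$$

Within a revolution the agent moves by at most $C\kappa\delta\|F^0\|$, which is $O(\sqrt{E_l})$ by (12). Thus $p(t)\to p^*$ exponentially.

A solution starting at $p^*$ stays there by (5), so a safe solution exists. For the last assertion, reduce $\kappa^*$ until $2\pi\kappa^*\max|N|\le1$. One revolution then moves the agent by at most $\delta$. A revolution that starts in the given sublevel set keeps the clearance and, by (12), ends in that set. Induction completes the proof. ∎

Both inputs in (4) are proportional to $\omega_0$. The input constraints of Cheah et al. (2026, Theorem 2) are therefore met by taking $\omega_0$ small.

## 4. Lower Bounds for the FWLP: Narrow Field of View

### 4.1 Problem Formulation

We now allow every law in Definition 1. Besides Problem 1, we consider a relaxed version of it.

**Problem 2.** *A memoryless law is said to hold within $\eta$ on a set of configurations if, for each of them, every solution with $p(0)=p^*$ satisfies $\|p(t)-p^*\|\le\eta$ for as long as it is defined. Determine how much such a law must turn the agent in order to approach $p^*$.*

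### 4.2 Impossibility of Exact Convergence

For a pattern $\alpha$, let $P(\alpha)=(2\delta g_1,\dots,2\delta g_n)$. The rates at which the law allows the agent to turn in place at the origin form the set

$$
\Omega(\alpha,\vartheta)=\{\omega:\ (0,\omega)\in U(0,\vartheta,P(\alpha))\}.
$$

It is a compact interval, possibly empty, and its graph is compact.

**Lemma 5.** *Suppose that a memoryless law solves Problem 1. Let $\alpha$ be a balanced pattern whose gaps all lie in $(0,\beta)$. Then $\Omega(\alpha,\vartheta)\neq\emptyset$ for every $\vartheta$.*

*Proof.* The configuration $P(\alpha)$ is admissible with $p^*=0$, and $P(\alpha')$ is admissible for $\alpha'$ near $\alpha$.

Suppose that $0\in\Omega(\alpha,\vartheta)$ for some $\vartheta$. At least one beacon is strictly hidden at this heading. Rotating it slightly gives an unbalanced pattern $\alpha'$, and $0\in\Omega(\alpha',\vartheta)$ by (3). Resting at the origin is then a safe solution for $P(\alpha')$ that misses the Fermat–Weber point, a contradiction.

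Each nonempty interval $\Omega(\alpha,\vartheta)$ is therefore entirely positive or entirely negative. The corresponding sets of headings, $\Theta_+$ and $\Theta_-$, are disjoint and compact. By compactness, the rates are bounded away from zero.

Take a safe solution for $P(\alpha)$. It satisfies $p(t)\to0$. By the Arzelà–Ascoli theorem, a sequence of its time shifts converges to a solution with $p\equiv0$. The heading of this limit satisfies $\dot\vartheta\in\Omega(\alpha,\vartheta)$ almost everywhere. By continuity, it stays in one of $\Theta_+$ and $\Theta_-$. It thus turns in one direction at a rate bounded away from zero, and visits every heading. ∎

The next theorem constructs an unbalanced pattern that, at each heading, looks like a balanced one.

**Theorem 2.** *Let $\beta>\beta_n$ and $\delta>0$. There are positive weights for which no memoryless law solves Problem 1. If $n$ is even, equal weights have this property.*

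*Proof.* Write $m=m_n$ and choose $0<\varepsilon<\min\{\pi/m,\ \beta-2\pi/m\}$. Mark the $m$ directions $2\pi l/m$, $l=0,\dots,m-1$. Place $2m-n$ *single* beacons as follows.

- If $4\mid n$, place none.
- If $n$ is odd, place one in direction $0$, with weight $2\cos\varepsilon$.
- If $n\equiv2\pmod4$, place two in the marked directions $0$ and $\pi$, with weight one.

For every other marked direction $\varphi$, place two beacons of weight one at $\varphi\pm\varepsilon$.

The resulting pattern $\alpha^0$ has $n$ beacons and is balanced. For even $n$, this follows from central symmetry, since $m$ is even. For odd $n$, each marked direction $\varphi$ contributes $2\cos\varepsilon\,g(\varphi)$, and these vectors sum to zero.

All gaps of $\alpha^0$ lie in $(0,2\pi/m)$. The two gaps next to any beacon that is not single sum to at most $2\pi/m+\varepsilon<\beta$. Hence every heading strictly hides a single beacon or two consecutive beacons. Let $\mathcal S$ be the finite family consisting of the single beacons and the pairs of consecutive beacons.

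For small $e>0$, define an unbalanced pattern $\alpha^e$. If there is at most one single beacon, rotate one beacon by $e$, choosing the single beacon if it exists. If there are two, move them to $e$ and $\pi-e$, which gives $F=[0,2\sin e]^\top$.

For each $S\in\mathcal S$, there is a balanced pattern $\alpha^{e,S}$ that differs from $\alpha^e$ only in $S$ and tends to $\alpha^0$ as $e\to0$:

- If $S$ is the only single beacon, rotate it back.
- If $S$ is one of two single beacons, place it opposite the other.
- If $S=\{i,i+1\}$, its gap lies in $(0,\pi)$. The map $(\alpha_i,\alpha_{i+1})\mapsto\gamma_ig_i+\gamma_{i+1}g_{i+1}$ is then a local diffeomorphism, so a small change of these two bearings cancels $F(\alpha^e)$.

By compactness of the circle of headings, we can fix $e$ so small that every heading strictly hides some $S\in\mathcal S$ in both $\alpha^e$ and $\alpha^{e,S}$. We may also require that $P(\alpha^e)$ be admissible and that the gaps of every $\alpha^{e,S}$ lie in $(0,\beta)$.

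Suppose that a law solves Problem 1. For each $\vartheta$ and the corresponding $S$, equation (3) and Lemma 5 give

$$
\Omega(\alpha^e,\vartheta)=\Omega(\alpha^{e,S},\vartheta)\ne\emptyset .
$$

The inclusion $\dot\vartheta\in\Omega(\alpha^e,\vartheta)$ therefore has a solution for all $t\ge0$. Together with $p\equiv0$, it is a safe solution for $P(\alpha^e)$. Since $\alpha^e$ is unbalanced, the origin is not the Fermat–Weber point. This is a contradiction. ∎

*Remark 1.* Perpetual turning, as in (4), is unavoidable when the weights are equal and $2\pi/n<\beta<\beta_n$. Apply the proof of Lemma 5 to the regular pattern $\alpha$. Under any law that solves Problem 1, every safe solution for $P(\alpha)$ makes infinitely many full turns.

### 4.3 Cost of Approximate Convergence

The following theorem addresses Problem 2. Its condition $\beta>4\pi/n$ coincides with $\beta>\beta_n$ when $4\mid n$.

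**Theorem 3.** *Let the weights be equal and let $\beta>4\pi/n$. Let $P^0$ be a regular $n$-gon centred at the origin, and let $\mathcal U$ be a neighbourhood of $P^0$. There is $r>0$ with the following property. If a memoryless law holds within $\eta>0$ on $\mathcal U$, then every solution for $P^0$ that passes from $\|p\|\ge r$ to $\|p\|\le r/2$ satisfies, during that passage,*

$$
\int|\omega|\,dt\ \ge\ \Big(\frac\beta4-\frac\pi n\Big)\Big(\frac r{2\eta}-1\Big). \tag{13}
$$

*Proof.* Put $a=\beta/4-\pi/n$. Seen from the origin at any heading $\vartheta_0$, two consecutive beacons lie in the blind sector at an angle of at least $2a$ from its edges. Let $\|p_0\|\le r$. By the implicit function theorem, a small displacement of these two beacons gives a configuration $P'$ whose Fermat–Weber point is $p_0$.

Choose $r$ small, uniformly over the $n$ consecutive pairs. Then $P'\in\mathcal U$, and the two beacons are strictly hidden in both $P^0$ and $P'$ whenever $\|p\|\le r$ and $|\vartheta-\vartheta_0|\le a$.

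Consider a piece of a solution for $P^0$ that starts at $(p_0,\vartheta_0)$, stays in $\|p\|\le r$ and has total turning at most $a$. By (3), it is also a solution for $P'$, and it starts at the Fermat–Weber point of $P'$. Its displacement is therefore at most $\eta$.

The given passage contains a part that goes from $\|p\|=r$ to $\|p\|=r/2$ inside the disc. If this part has total turning $A$, it splits into at most $1+A/a$ such pieces. Hence $r/2\le\eta(1+A/a)$, which is (13). ∎

*Remark 2.* The order $1/\eta$ in (13) is attained with any field of view. Choose a smooth $\psi$ that vanishes on $B$ and satisfies $\int\psi(s)g(-s)\,ds=[1,0]^\top$. The profile $N=\sum_i\gamma_i\psi(\alpha_i-\vartheta)$ has drift $F$. With $\omega=1$ and $\nu=\kappa N$, one revolution maps $p$ to $p+\kappa F+O(\kappa^2)$.

For small $\mathcal U$ and $r$, the cost is smooth and uniformly strongly convex near the origin. The error is then multiplied by at most $1-\lambda\kappa$, for some $\lambda>0$, up to an additive $O(\kappa^2)$. So the law holds within $O(\kappa)$ and halves the error $r$ in $O(1/\kappa)$ revolutions. This is the familiar behaviour of incremental gradient methods with a constant step (Bertsekas, 2011).

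## 5. Examples

The table compares the critical field of view $2\pi-\beta_n$ with the one needed to see all beacons at once from the centre of a regular $n$-gon.

| $n$ | 3 | 4 | 5 | 6 | 8 | 9 | 10 | 12 |
|---|---|---|---|---|---|---|---|---|
| Critical field of view | 180° | 180° | 240° | 270° | 270° | 288° | 300° | 300° |
| All beacons in view | 240° | 270° | 288° | 300° | 315° | 320° | 324° | 330° |

The simulations of Cheah et al. (2026) use four equally weighted beacons on a square. With a 181° camera, at least one beacon is hidden at every heading near the centre. Nevertheless, the law (4) reaches accuracy $\eta$ in $O(\log(1/\eta))$ revolutions along any safe solution. With a 179° camera, Problem 1 has no solution. A memoryless law that holds within $\eta$ near this square then needs a number of revolutions of order at least $1/\eta$.

The case $n=6$ explains the exception in (1). Place two close pairs of beacons to the north and south, and two single beacons slightly north of east and slightly north of west. With a blind sector just over 90°, each view hides beacons that could have restored the balance. A law that halts the agent's position in all of those balanced configurations can also halt it here.

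## 6. Conclusion

This paper identifies $2\pi(1-1/m_n)$ as the critical field of view for solving the FWLP with a memoryless unicycle, for all positive weights and with a prescribed clearance. Above this angle, a smooth bearing-only law gives exponential convergence. Below it, range measurements, global positioning and discontinuous feedback do not help. We have not decided the boundary case $\beta=\beta_n$. For equal weights and odd $n$, we have shown that $\beta<\beta_n$ suffices but not that it is necessary. Future research may address these cases, three-dimensional motion, and gains that need no knowledge of the clearance.
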